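# Local Steps Beat Every Minibatch Method for Heterogeneous Logistic Regression with a Random Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Local Gradient Descent for logistic regression with noisy labels. Each of $M$ clients has Gaussian features with an arbitrary covariance, and the true parameter is a standard Gaussian vector in $\mathbb R^d$. When the number $K$ of local steps is large enough, $R$ rounds attain the guarantee of $KR$ steps of centralized gradient descent, up to logarithmic factors and a necessary additive term $M/R$. In particular, $\tilde{\mathcal O}(M/\epsilon)$ rounds suffice for error $\epsilon$, while every minibatch method, however adaptive or accelerated, needs $\Omega((d/\epsilon)^{1/4})$. The result assumes no similarity between the covariances, and it does not rely on a vanishing Hessian.

## 1 Introduction

A client that computes $K$ gradients between communications can use them in two ways. It can take $K$ steps on its own objective, as in Local (S)GD (McMahan et al., 2017). Or it can evaluate them all at a shared point and let the server take the step, as in a minibatch method. The first is often better in practice, but worst-case theory favors the second. For convex $H$-smooth clients with a common minimizer of norm $B$, Local GD can have error $\Omega(HB^2/R)$ however large $K$ is, and accelerated minibatch SGD is optimal (Patel et al., 2024). The known convex guarantees in which Local SGD wins assume that the clients have similar gradients or Hessians (Woodworth et al., 2020; Patel et al., 2026).

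Crawshaw, Woodworth and Liu (2025a) proposed studying a concrete problem instead. They proved a $1/(KR)$ rate for a two-stage variant of Local GD on separable logistic regression, and suggested that the loss landscape, and not client similarity, might explain why local steps help. Their speedup comes from a Hessian that vanishes with the loss. Label noise removes this property. A large stepsize exploits it too, and as their follow-up points out (2025b), the resulting guarantees do not improve on GD without local steps. This leaves the following question:

> ***Without any similarity assumption, can local steps do something for logistic regression that no minibatch method can?***

**Contributions.** The answer is yes. We let the client covariances be adversarial, and draw the true parameter (the *teacher*) at random. Theorem 1 shows that for large enough $K$, the last iterate of unmodified Local GD satisfies

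$$\text{error}\;\le\;\tilde{\mathcal O}\Big(\text{guarantee of centralized GD after }KR\text{ steps}\;+\;\frac MR\Big).$$

Thus the worst-case term $B^2/R\approx d/R$ shrinks to $M/R$. The theorem also allows each client its own perturbed teacher, and the round complexity carries over to Local SGD.

Theorem 2 shows that on the same family of problems, every minibatch method needs $\Omega(d^{1/4})$ rounds to reach a small constant error. For fixed $M$ and $\epsilon$ the gap is exponential: $\mathrm{polylog}(d)$ rounds against $d^{1/4}$. We know of no earlier separation of this kind for Local GD on a convex problem with unrestricted Hessian heterogeneity. Theorem 3 shows that both the $M/R$ term and the randomness of the teacher are necessary.

**Table 1.** Rounds to reach error $\epsilon$ with a common teacher, for $1/d\le\epsilon\le c$. Here $\tau$ bounds the Hessian heterogeneity, which can be $\Theta(1)$ in our setting.

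| Method | Rounds |
|---|---|
| Local GD (Koloskova et al., 2020) | $\mathcal O(d/\epsilon)$ |
| Local GD (Patel et al., 2026) | $\mathcal O\big(d/(K\epsilon)+\tau(d/\epsilon)^{3/2}\big)$ |
| Accelerated GD (Nesterov, 2004) | $\mathcal O(\sqrt{d/\epsilon})$ |
| Every minibatch method (Theorem 2) | $\Omega((d/\epsilon)^{1/4})$ |
| Local GD with $K=\tilde\Theta(Md)$ (Corollary 1, Theorem 3) | $\tilde\Theta(M/\epsilon)$ |

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 gives the upper bounds, Section 5 the lower bounds, and Section 6 a discussion. The appendices contain complete proofs.

**Notation.** We write $\|w\|_\Sigma^2=w^\top\Sigma w$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The letters $c,C$ denote positive universal constants that may change between lines. A tilde hides logarithmic factors.

## 2 Related Work

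**Local Steps under Heterogeneity.** Hessian similarity is known to make local steps useful for Local SGD (Patel et al., 2026) and SCAFFOLD (Tovmasyan et al., 2026). ProxSkip needs no similarity, but its round complexity only matches that of accelerated GD (Mishchenko et al., 2022). Two analyses of least squares are closest to ours. Su et al. (2021) allow covariate shift and write FedAvg as a linear recursion on stacked predictions, a device we also use. Their comparison with GD loses a factor that grows with $\eta K$. Zhu et al. (2024) identify the limit $K\to\infty$ with averaged projections, and obtain a rate governed by the smallest eigenvalue of the average projection, which can be arbitrarily small. Evron et al. (2022) give angle-free residual bounds for alternating projections in continual learning.

**Gradient Methods for Logistic Regression.** On separable data, large stepsizes accelerate GD (Wu et al., 2024; Gong and Li, 2026) and Local GD (Crawshaw et al., 2025b). Chen and Mazumdar (2026) study single-machine GD under a Gaussian design.

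**Average-Case Analysis and Query Lower Bounds.** Isotropic initial errors are standard in the average-case analysis of single-machine quadratics (Pedregosa and Scieur, 2020). Our minibatch lower bound adapts the reduction from adaptive algorithms to block Krylov methods of Chewi et al. (2023); see also Dereziński et al. (2026). We prove the version we need.

## 3 Preliminaries

### 3.1 Problem Setup

Fix any positive semidefinite $\Sigma_1,\dots,\Sigma_M\in\mathbb R^{d\times d}$ with $\operatorname{tr}\Sigma_m\le1$. Then draw $w_*,\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,I_d)$, and give client $m$ the teacher $w_*^m=w_*+\zeta\xi_m$. The parameter $\zeta\in[0,1]$ measures concept shift, and $\zeta=0$ gives a common teacher.

An example of client $m$ has $x\sim\mathcal N(0,\Sigma_m)$. Its label is $y=1$ with probability $\sigma(\langle w_*^m,x\rangle)$ and $y=-1$ otherwise, where $\sigma(t)=1/(1+e^{-t})$. Given the teachers, define

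$$F_m(w)=\mathbb E\log\big(1+e^{-y\langle w,x\rangle}\big),\qquad \Phi_m(w)=F_m(w)-F_m(w_*^m)\ge0 .$$

Let $F$ and $\Phi$ be their averages over $m$. We measure error by $\Phi$. It is at least $F-\inf F$, with equality when $\zeta=0$. Since $0<\sigma'\le1/4$,

$$0\preceq\nabla^2F_m\preceq\tfrac14\Sigma_m,\qquad \Phi_m(w)\le\tfrac18\|w-w_*^m\|_{\Sigma_m}^2. \tag{1}$$

Let $b(s)=\mathbb E\,\sigma'(sg)\in(0,\tfrac14]$ for $g\sim\mathcal N(0,1)$, and let $b_m=b(\|w_*^m\|_{\Sigma_m})$. Gaussian integration by parts gives

$$\nabla F_m(w)=\Sigma_m\big(b(\|w\|_{\Sigma_m})\,w-b_m\,w_*^m\big). \tag{2}$$

**Algorithm 1 (Local GD).** Start from $\bar w_0=0$. In round $r=0,\dots,R-1$:

1. Each client sets $w^m_{r,0}=\bar w_r$ and runs $w^m_{r,k+1}=w^m_{r,k}-\eta\nabla F_m(w^m_{r,k})$ for $k=0,\dots,K-1$.
2. The server sets $\bar w_{r+1}=\frac1M\sum_m w^m_{r,K}$.

### 3.2 Baseline Guarantees

For $\zeta=0$, the first three rows of Table 1 follow from the cited results with $H=1/4$ and $B^2=\|w_*\|^2\approx d$. A finer benchmark uses the spectrum of $\bar\Sigma=\frac1M\sum_m\Sigma_m$:

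$$\mathcal E(t):=\operatorname{tr}\big(\bar\Sigma(I+t\bar\Sigma)^{-1}\big)=\mathbb E\min_u\Big\{\|u-w_*\|^2_{\bar\Sigma}+\frac{\|u\|^2}t\Big\}\le\frac dt .$$

By (1) and Fact 1 in Appendix C, $N$ steps of centralized GD with stepsize $\eta\le1$ have expected error at most $\mathcal E(\eta N)$. This quantity does not depend on how $\bar\Sigma$ is divided among the clients. A full speedup from local steps would mean error $\mathcal E(\eta KR)$ after $R$ rounds.

## 4 Convergence of Local GD

### 4.1 Statement of Results

**Theorem 1.** *There are universal constants $c_0,C>0$ with the following property. Let $\eta\le1$, $\eta K\ge1$, $\delta\in(0,1)$ and $L=\log(eMKR/\delta)$. If*

$$\mathcal E(\eta K)\le\frac{c_0}{ML^6}, \tag{3}$$

*then with probability at least $1-\delta$ over the teachers,*

$$\Phi(\bar w_R)\le CL^{14}\Big[\big(1+M^2\mathcal E(\eta K)\big)\,\mathcal E(\eta KR)+\frac MR+\zeta^2\Big].$$

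Once also $\mathcal E(\eta K)\le1/M^2$, the first term is the full speedup. The required $K$ need not depend on $d$. For example, suppose the $i$-th eigenvalue of $\bar\Sigma$ is at most $i^{-\alpha}$ for a fixed $\alpha>1$. Then $\mathcal E(t)\le\frac\alpha{\alpha-1}t^{-(1-1/\alpha)}$. With $\eta=1$ and $K$ at least a polynomial in $M$ and $L$, the error is

$$\tilde{\mathcal O}\big((KR)^{-(1-1/\alpha)}+M/R+\zeta^2\big).$$

Concept shift costs only $\tilde{\mathcal O}(\zeta^2)$, so long local runs amplify it by at most logarithmic factors. With no assumption on the spectrum, we get the following.

**Corollary 1.** *Let $\zeta=0$. For any covariances, Local GD with $\eta=1$, $K=\tilde\Theta(Md)$ and $R=\tilde\Theta(M/\epsilon)$ satisfies $\Phi(\bar w_R)\le\epsilon$ with probability at least $1-\delta$.*

**Corollary 2.** *Let $\tilde w_R$ be the output of Local SGD, which uses one fresh example per local step, with $\eta\le1$. Conditionally on the teachers,*

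$$\mathbb E\,\Phi(\tilde w_R)\le2\Phi(\bar w_R)+\eta^2KR/4 .$$

*Hence for $\zeta=0$, Local SGD also needs only $\tilde{\mathcal O}(M/\epsilon)$ rounds, with $K$ polynomial in $M$, $d$ and $1/\epsilon$.*

### 4.2 Proof Sketch

The mechanism is easiest to see when $K\to\infty$, where Gaussianity is not needed.

**Proposition 1.** *Let $\zeta=0$ and $\eta\le1$. Let client $m$ have any feature distribution with second moment $\Sigma_m$, $\operatorname{tr}\Sigma_m\le1$, and let $\mathbb E\,w_*w_*^\top\preceq I$. Then $\lim_{K\to\infty}\mathbb E\,\Phi(\bar w_R)\le M/(16R)$.*

In this limit $\bar w_R-w_*=-(I-\bar P)^Rw_*$, where $\bar P$ is the average of the projections onto the clients' feature spaces. The prediction error on a unit feature $x$ is $\langle(I-\bar P)^Rx,\,w_*\rangle$, and the vector $(I-\bar P)^Rx$ always has squared length at most $M/(2R)$. A worst-case teacher points along this vector, which costs a factor $\|w_*\|^2$. An isotropic teacher costs a factor of $1$.

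For finite $K$ the round map is nonlinear, and it could steer an error of norm $\sqrt d$ into exactly these directions. Most of the proof is spent showing that it does not. Put $T=\eta K$ and define

$$S_m=T\Sigma_m(I+T\Sigma_m)^{-1},\qquad a_{r,m}=\|\bar w_r-w_*^m\|_{S_m},\qquad \nu_{r,m}=\frac{a_{r,m}(a_{r,m}+a_{0,m})}{b_m^2T}.$$

By (2), all of the nonlinearity lies in the scalar $b(\|w\|_{\Sigma_m})$. The first two lemmas show that local training quickly brings this scalar close to $b_m$.

**Lemma 1.** *For every $w$,*

$$|b(\|w\|_{\Sigma_m})-b_m|\le\frac{\Phi_m(w)}{4b_m}+|\langle\nabla F_m(w),w_*^m\rangle| .$$

**Lemma 2.** *If $\eta\le1\le T$, then for $0\le k<K$,*

$$|b(\|w^m_{r,k}\|_{\Sigma_m})-b_m|\le b_m\,\nu_{r,m}\,\frac K{k+1}.$$

Next we compare a local run with the linear one that uses a fixed scalar $\beta_m\in(0,\frac14]$. Let $A_m=I-(I-\eta\beta_m\Sigma_m)^K$. Since $\frac{Kx}{1+Kx}\le1-(1-x)^K\le\min\{1,Kx\}$ on $[0,1]$,

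$$\beta_mS_m\preceq A_m\preceq 2S_m . \tag{4}$$

**Lemma 3.** *Let $\eta\le1\le T$. There is a contour $\Gamma$, depending only on $T$, with $\oint_\Gamma|dz|/|z|\le C\log(eK)$. There are also matrices $G_m(z)$, depending only on $(z,\Sigma_m,\beta_m,\eta,K)$, with $\|G_m(z)\|\le3/\beta_m$ on $\Gamma$. With $\Delta=\bar w_r-w_*^m$, they satisfy*

$$w^m_{r,K}-\bar w_r=-A_m\Delta+A_m^{1/2}\oint_\Gamma G_m(z)A_m^{1/2}\big[p_{r,m}(z)\Delta+q_{r,m}(z)w_*^m\big]\frac{dz}{2\pi iz}$$

*for some scalar polynomials $p_{r,m},q_{r,m}$. If $\nu_{r,m}\le\frac14$ and $|\beta_m-b_m|\le\theta b_m$, then on $\Gamma$,*

$$|p_{r,m}|\le C(\nu_{r,m}+\theta)\log(eK),\qquad|q_{r,m}|\le C\nu_{r,m}\log(eK).$$

The point of this representation, which comes from the holomorphic functional calculus, is that the matrices are deterministic. Only the small scalars $p$ and $q$ depend on the teachers. A small random matrix can send a long random vector into one fixed direction, but a small random scalar cannot.

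We insert Lemma 3 into the recursion across rounds and run two inductions. The first, in the Euclidean norm, shows that the $\nu_{r,m}$ stay small and gives the term $\mathcal E(\eta KR)$. The second, in a norm that measures a random vector along about $M$ fixed directions, gives the term $M/R$. Finally, the $b_m$ are themselves random, so we round them to a grid and take a union bound over $e^{\tilde{\mathcal O}(M)}$ values of $(\beta_1,\dots,\beta_M)$.

## 5 Lower Bounds

### 5.1 Statement of Results

A *minibatch method* chooses one query point per round, as an arbitrary randomized function of everything it has seen. It receives the value and gradient of $F$ there, either exactly or averaged over any number of fresh examples per client. After $R$ rounds it outputs any point $\hat w$. This covers all stepsize schedules, momentum, normalized GD, Adam and quasi-Newton methods.

**Theorem 2.** *Let $\zeta=0$ and $d\ge48R^2$. For every minibatch method there are covariances of trace at most $1$ such that, with probability at least $3/4$,*

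$$\Phi(\hat w)\ge c\min\{1,\,d/R^4\}.$$

The proof uses identical clients. Remark 1 gives a version with mutually orthogonal clients, where no client can solve the problem alone either. Comparing with Corollary 1, Local GD has a better guarantee than every minibatch method once $d$ exceeds $M^4/\epsilon^3$ by a polylogarithmic factor.

**Theorem 3.** *Let $\zeta=0$ and $R\ge1$. In each case below there are covariances for which the bound holds for every $K$ and every $\eta\le1$.*

*(a) If $d>M\ge2$, then $\Phi(\bar w_R)\ge c\min\{1,M/R\}$ with probability at least $c$.*

*(b) If $M=2$, $d\ge3$ and $B\ge1$, then some fixed teacher of norm $B$ gives $\Phi(\bar w_R)\ge c\min\{1,B^2/R\}$.*

Part (b) is a logistic counterpart of the quadratic lower bound of Patel et al. (2024).

### 5.2 Proof Sketch

For Theorem 2, we rotate the instance uniformly at random. Any new direction that the method tries is then no better than a fresh Gaussian vector. Outside a subspace that is independent of $w_*$, the final error is therefore $p(\Sigma)w_*$ for some polynomial of degree at most $R$ with $p(0)=1$. We choose a spectrum on which no such polynomial is small.

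For Theorem 3, the clients have nearly parallel one-dimensional features. Local steps can then move only slowly in the directions that distinguish the clients.

## 6 Discussion

**Landscape and Similarity.** These results support the suggestion of Crawshaw et al. (2025a) that local steps can help without client similarity. The relevant property of the landscape here is a bounded Hessian trace, which leaves each client few sharp directions. In flat directions, $K$ local steps make $K$ steps of progress. In sharp directions the clients can obstruct one another, but a typical teacher puts little error where they do.

**Limitations and Future Work.** For finite $K$, the proof uses Gaussian features, a well-specified label model, and population gradients or fresh samples. It does not cover noiseless labels, repeated passes over a fixed dataset, or values of $K$ that violate (3). The bound is informative only for $R\gg M$, which Theorem 3 shows is inherent to plain averaging. The logarithmic factors, the sample cost in Corollary 2 and the exponent $1/4$ in Theorem 2 are not optimized.

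## A Proofs for Section 4

### A.1 Proof of Proposition 1

The bounds (1) hold for any feature distribution. The function $\Phi_m$ is an expected KL divergence between label distributions, so its minimizers are exactly $w_*+\ker\Sigma_m$. Let $P_m$ project onto the range of $\Sigma_m$.

A local run from $w$ stays in $w+\operatorname{range}(\Sigma_m)$ and converges to a minimizer (Fact 1), so its limit is $w-P_m(w-w_*)$. The round maps are nonexpansive and fix $w_*$. Hence $\bar w_R-w_*\to-(I-\bar P)^Rw_*$ and $\|\bar w_R-w_*\|\le\|w_*\|$. Since $P_m\preceq M\bar P$,

$$\|P_m(I-\bar P)^R\|^2\le M\max_{x\in[0,1]}x(1-x)^{2R}\le\frac M{2R}.$$

By dominated convergence and (1),

$$\lim_{K\to\infty}\mathbb E\,\Phi_m(\bar w_R)\le\tfrac18\|\Sigma_m^{1/2}P_m(I-\bar P)^R\|_F^2\le\frac{M}{16R}.\qquad\square$$

### A.2 Proofs of Lemmas 1–3

In this subsection fix $r$ and $m$ and drop these indices. Write $w_\circ=w_*^m$, $b_\circ=b_m$, $a_\circ=a_{0,m}=\|w_\circ\|_S$, $w_k=w^m_{r,k}$, $b_k=b(\|w_k\|_\Sigma)$ and $\Delta=w_0-w_\circ$.

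**Proof of Lemma 1.** Let $f(s)=sb(s)=\mathbb E[g\,\sigma(sg)]$, so $f'(s)=\mathbb E[g^2\sigma'(sg)]>0$. We have $b'(s)=\mathbb E[g\,\sigma''(sg)]$ and

$$|\sigma''(t)|=\sigma'(t)|\tanh(t/2)|\le\sigma'(t)|t|/2 .$$

Hence $|b'(s)|\le sf'(s)/2$, which says that $|(b^2)'|\le(f^2)'/2$.

Put $s=\|w\|_\Sigma$, $s_\circ=\|w_\circ\|_\Sigma$ and $v=b(s)w-b_\circ w_\circ$. Then $\nabla F_m(w)=\Sigma v$ by (2), and

$$f(s)^2-f(s_\circ)^2=\|v+b_\circ w_\circ\|_\Sigma^2-\|b_\circ w_\circ\|_\Sigma^2=\|v\|_\Sigma^2+2b_\circ\langle\nabla F_m(w),w_\circ\rangle .$$

Therefore

$$|b(s)-b_\circ|\le\frac{|b(s)^2-b_\circ^2|}{b_\circ}\le\frac{\|v\|^2_\Sigma}{2b_\circ}+|\langle\nabla F_m(w),w_\circ\rangle| .$$

Finally, (1) gives $0\le\Phi_m(w-4v)\le\Phi_m(w)-2\|v\|_\Sigma^2$, that is,

$$\|v\|_\Sigma^2\le\Phi_m(w)/2. \tag{5}$$

This proves the lemma. $\square$

**Proof of Lemma 2.** Every vector $u$ satisfies

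$$\|Su\|^2+T\|(I-S)u\|_\Sigma^2=\|u\|_S^2. \tag{6}$$

For $1\le k\le K$, apply Fact 1 with the comparator $w_\circ+(I-S)\Delta$. By (1), (6) and $\eta k\le T$,

$$\Phi_m(w_k)\le\tfrac18\|(I-S)\Delta\|_\Sigma^2+\frac{\|S\Delta\|^2}{2\eta k}\le\frac{a^2}{2\eta k}.$$

Also $\Sigma=S(I/T+\Sigma)\preceq2S$, so $\Phi_m(w_0)\le a^2/4$. Writing $t_k=\eta(k+1)$, we get $\Phi_m(w_k)\le a^2/t_k$ for all $0\le k\le K$.

Let $j=\lfloor k/2\rfloor$. The descent inequality and the monotonicity of the gradient norms give $\frac\eta2(k-j+1)\|\nabla F_m(w_k)\|^2\le\Phi_m(w_j)$. Hence $\|\nabla F_m(w_k)\|\le\sqrt8\,a/t_k$.

Split $w_\circ=Sw_\circ+(I-S)w_\circ$, and use (5) and (6). For $k<K$ we have $t_k\le T$, so

$$|\langle\nabla F_m(w_k),w_\circ\rangle|\le\frac{\sqrt8\,a}{t_k}\,a_\circ+\frac a{\sqrt{2t_k}}\cdot\frac{a_\circ}{\sqrt T}\le\frac{4aa_\circ}{t_k}.$$

Lemma 1 and $4\le1/b_\circ$ now give

$$|b_k-b_\circ|\le \frac{a(a+a_\circ)}{b_\circ t_k}=b_\circ\nu\,\frac K{k+1}.\qquad\square$$

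**Proof of Lemma 3.** By (2),

$$w_{k+1}-w_\circ=(I-\eta b_k\Sigma)(w_k-w_\circ)+\eta(b_\circ-b_k)\Sigma w_\circ .$$

Let $\pi_k(z)=\prod_{k<j<K}(1-\eta b_jz)$. Unrolling gives $w_K-w_0=-A\Delta+p(\Sigma)\Delta+q(\Sigma)w_\circ$, where

$$q(z)=\sum_{k<K}\eta(b_\circ-b_k)\,z\,\pi_k(z),$$

$$p(z)=\prod_{k<K}(1-\eta b_kz)-(1-\eta\beta z)^K=\sum_{k<K}\eta(\beta-b_k)\,z\,(1-\eta\beta z)^k\,\pi_k(z).$$

*The representation.* Let $\Gamma$ be the boundary of the sector

$$\{-1/T+\rho e^{i\omega}:0\le\rho\le3,\ |\omega|\le\pi/4\}.$$

It encloses $[0,1]$. Checking the two rays and the arc separately, we find

$$|z-\lambda|\ge\tfrac13\max\{\rho,\ \lambda+1/T\}\qquad(z\in\Gamma,\ \lambda\in[0,1]). \tag{7}$$

The case $\lambda=0$ gives $\oint_\Gamma|dz|/|z|\le C\log(eT)\le C\log(eK)$.

Since $p(z)/z$ is a polynomial, Cauchy's formula gives

$$p(\lambda)=\oint_\Gamma\frac\lambda{z-\lambda}\,p(z)\,\frac{dz}{2\pi iz},$$

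and likewise for $q$. Let $G(z)$ act on the $\lambda$-eigenspace of $\Sigma$ as $\lambda/\big[(z-\lambda)(1-(1-\eta\beta\lambda)^K)\big]$ if $\lambda>0$, and as $0$ if $\lambda=0$. This gives the stated identity, and (4) and (7) give $\|G(z)\|\le3/\beta$.

*The scalar bounds.* For $0\le x\le3/4$ and $|\omega|\le\pi/4$, we have $|1-xe^{i\omega}|^2\le1-\sqrt2x+x^2\le1-x/2$. So for $z\in\Gamma$ and $s\in[0,\frac14]$,

$$|1-\eta sz|\le\exp\Big(-\frac{\eta s\rho}4+\frac1{4K}\Big).$$

If $\nu\le1/4$, Lemma 2 gives $b_j\ge b_\circ/2$ whenever $j+1\ge K/2$. At least half of the indices in $\pi_k$ are of this kind. Using $|z|\le\rho+1/T$ and $\eta b_\circ\rho\le1$,

$$\eta b_\circ|z|\,|\pi_k(z)|\le e^{1/4}\Big(\eta b_\circ\rho+\frac1{4K}\Big)e^{-\eta b_\circ\rho(K-1-k)/16}\le\frac C{K-k}.$$

By Lemma 2 again,

$$|q(z)|\le C\nu\sum_{k<K}\frac K{(k+1)(K-k)}\le C\nu\log(eK).$$

The same computation bounds $p$, because $|1-\eta\beta z|^k\le e^{1/4}$ and $|\beta-b_k|\le b_\circ(\nu+\theta)K/(k+1)$. $\square$

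### A.3 Proof of Theorem 1

In this proof the constants $C,C_1,C_2$ do not depend on $c_0$, which is chosen small enough in terms of them. Constants written $C'$ may depend on $c_0$.

**A good event.** Fact 3 gives

$$\frac1M\sum_mS_m\preceq\bar S:=T\bar\Sigma(I+T\bar\Sigma)^{-1},$$

and $\operatorname{tr}\bar S=T\mathcal E(T)$. By Fact 2 and a union bound, there is an event $\Omega$ of probability at least $1-\delta/2$ on which, for all $m$ and all $0\le r\le R$,

$$\|w_*^m\|_{\Sigma_m}^2\le CL,\qquad\frac1M\sum_m\|\xi_m\|_{S_m}^2\le CLT\mathcal E(T),$$

$$w_*^\top\bar\Sigma\big(I+(r+1)T\bar\Sigma\big)^{-1}w_*\le CL\,\mathcal E((r+1)T).$$

Since $b(s)\ge\sigma'(1)\,\mathbb P(|g|\le\frac1{1+s})\ge c/(1+s)$, on $\Omega$ every $b_m$ is at least $b_{\min}:=c/\sqrt L$.

Let $\theta=c_0/(ML^4)$, and define the grid

$$\mathcal B=\{\tfrac14(1+\theta)^{-j}:j\ge0\}\cap[b_{\min},\tfrac14].$$

Then $\log|\mathcal B|\le C'L$. For $\beta\in\mathcal B^M$, let $\Omega_\beta\subseteq\Omega$ be the event that $b_m\le\beta_m\le(1+\theta)b_m$ for all $m$. These events cover $\Omega$. Fix a deterministic $\beta$, so that $A_m$ and $G_m(z)$ are deterministic.

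**The recursion.** Define $U:\mathbb R^d\to(\mathbb R^d)^M$ and $Z_r,E_r\in(\mathbb R^d)^M$ blockwise by

$$(Uw)_m=\frac{A_m^{1/2}w}{\sqrt M},\qquad Z_{r,m}=\frac{A_m^{1/2}(\bar w_r-w_*^m)}{\sqrt M},$$

$$E_{r,m}=\oint_\Gamma G_m(z)\big[p_{r,m}(z)Z_{r,m}-q_{r,m}(z)Z_{0,m}\big]\frac{dz}{2\pi iz}.$$

Both $\bar A=U^\top U=\frac1M\sum_mA_m$ and $W=UU^\top$ have spectrum in $[0,1]$. Averaging Lemma 3 over the clients gives $\bar w_{r+1}-\bar w_r=U^\top(E_r-Z_r)$. Hence $Z_{r+1}=(I-W)Z_r+WE_r$, and

$$Z_r=(I-W)^rZ_0+\sum_{s<r}(I-W)^{r-1-s}W\,E_s,\qquad\|(I-W)^{r-1-s}W\|\le\frac1{r-s}. \tag{8}$$

With $Y_m=A_m^{1/2}\xi_m/\sqrt M$, the linear term is

$$(I-W)^rZ_0=-U(I-\bar A)^rw_*-\zeta(I-W)^rY. \tag{9}$$

On $[0,1]$ we have $x(1-x)^{2r}\le x/(1+rx)$, and (4) gives $\bar A\preceq2\bar S$. By Fact 3,

$$\bar A(I-\bar A)^{2r}\preceq\bar A(I+r\bar A)^{-1}\preceq2\bar S(I+r\bar S)^{-1}=2T\bar\Sigma\big(I+(r+1)T\bar\Sigma\big)^{-1}.$$

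Also $\|Y\|^2\le\frac2M\sum_m\|\xi_m\|^2_{S_m}$. So on $\Omega$,

$$\|(I-W)^rZ_0\|\le C_1\sqrt{LT}\,h_r,\qquad h_r:=\sqrt{\mathcal E((r+1)T)}+\zeta\sqrt{\mathcal E(T)}. \tag{10}$$

The sequence $h_r$ is nonincreasing. The sequence $(r+1)h_r$ is nondecreasing, because $t\mathcal E(t)$ is.

**Lemma 4.** *On $\Omega_\beta$, for all $r\le R$,*

$$\|Z_r\|\le2C_1\sqrt{LT}\,h_r,\qquad\sum_m\nu_{r,m}\le\bar\nu_r:=C_2ML^{5/2}h_0h_r\le\tfrac14 .$$

*Proof.* We first show that the first bound implies the second. By (4), $\sum_ma_{r,m}^2\le M\|Z_r\|^2/b_{\min}$. Cauchy–Schwarz then gives

$$\sum_m\nu_{r,m}\le\frac{M\|Z_r\|(\|Z_r\|+\|Z_0\|)}{b_{\min}^3T}\le\bar\nu_r$$

for a suitable $C_2$. Since $h_0^2\le4\mathcal E(T)$, condition (3) gives

$$L^{5/2}(\bar\nu_0+M\theta)\le Cc_0/L. \tag{11}$$

In particular $\bar\nu_r\le\bar\nu_0\le1/4$.

We prove the first bound by induction. The case $r=0$ is (10). Suppose both bounds hold for all $s<r$. Let $\hat G_m(z)$ have $G_m(z)$ as its $m$-th diagonal block and zeros elsewhere, so that $\|\hat G_m(z)\|\le C\sqrt L$. For any matrix $D$, Lemma 3 gives

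$$\|DE_s\|\le CL\oint_\Gamma\Big[(\bar\nu_s+M\theta)\max_m\|D\hat G_m(z)Z_s\|+\bar\nu_s\max_m\|D\hat G_m(z)Z_0\|\Big]\frac{|dz|}{|z|}. \tag{12}$$

Take $D=I$, and use $\bar\nu_sh_0=\bar\nu_0h_s$ and (11). This yields

$$\|E_s\|\le\frac{Cc_0}L\,C_1\sqrt{LT}\,h_s .$$

By (8), (10) and Lemma 7, $\|Z_r\|\le(1+2Cc_0)\,C_1\sqrt{LT}\,h_r$. For small $c_0$ this closes the induction. $\square$

In particular, (12) holds on $\Omega_\beta$ for every $s<R$.

**The error along fixed directions.** Let $n=M\log|\mathcal B|+L$, so $n\le C'ML$. For a random vector $X$, define the seminorm

$$N(X)=\sup_D\big(\mathbb E\big[\mathbf 1_{\Omega_\beta}\|DX\|^n\big]\big)^{1/n}.$$

The supremum is over deterministic complex matrices with $\|D\|\le1$ and $\|D\|_F^2\le M$. For a deterministic matrix $J$ and a standard Gaussian vector $\mathbf g$, the definition and Fact 2 give

$$N(JX)\le\|J\|\,N(X),\qquad N(J\mathbf g)\le C'\sqrt{ML}\,\|J\|. \tag{13}$$

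**Lemma 5.** *For all $r\le R$, we have $N(Z_r)\le2\psi_r$, where*

$$\psi_r=C'\sqrt L\,\Big(\sqrt{\tfrac M{r+1}}+\zeta\Big)+C'L^4\,\bar\nu_r .$$

*Proof.* We have $\|U(I-\bar A)^r\|^2\le1/(r+1)$. The vector $Y$ is the image of a standard Gaussian under a matrix of norm at most $1/\sqrt M$. So (9) and (13) give

$$N\big((I-W)^rZ_0\big)\le C'\sqrt L\,\big(\sqrt{M/(r+1)}+\zeta\big).$$

Similarly, $\hat G_m(z)Z_0$ is the image of a standard Gaussian under a matrix of norm at most $C\sqrt{L/M}$. Hence $N(\hat G_m(z)Z_0)\le C'L$.

Take $n$-th moment norms on $\Omega_\beta$ in (12), using Minkowski's inequality for the integral. Each maximum over $m$ costs a factor $M^{1/n}\le e$. By (11) and (13),

$$N(E_s)\le\frac{Cc_0}L\,N(Z_s)+C'L^3\bar\nu_s .$$

Choose $c_0$ so that $Cc_0\le1/4$. Then (8), and Lemma 7 applied to $\bar\nu$, give

$$N(Z_r)\le\psi_r+\frac1{4L}\sum_{s<r}\frac{N(Z_s)}{r-s}.$$

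Since $(r+1)\psi_r$ is nondecreasing, induction and Lemma 7 give $N(Z_r)\le2\psi_r$. $\square$

**Conclusion.** Let $D=\operatorname{diag}(\Sigma_1^{1/2},\dots,\Sigma_M^{1/2})$, which is admissible in the definition of $N$. By (4),

$$\Sigma_m=S_m(I/T+\Sigma_m)\preceq A_m(I/T+\Sigma_m)/b_{\min},$$

where all of the matrices commute. With (1), this gives

$$\Phi(\bar w_R)\le\frac1{8b_{\min}}\Big(\frac{\|Z_R\|^2}T+\|DZ_R\|^2\Big).$$

By Lemma 5 and Markov's inequality, the event $\Omega_\beta\cap\{\|DZ_R\|>2e\psi_R\}$ has probability at most $e^{-n}$. Summing over $\beta\in\mathcal B^M$ gives at most $e^{-L}\le\delta/2$. So by Lemma 4, with probability at least $1-\delta$,

$$\Phi(\bar w_R)\le C\sqrt L\,\big(Lh_R^2+\psi_R^2\big)\le C'L^{14}\Big[\big(1+M^2\mathcal E(T)\big)h_R^2+\frac MR+\zeta^2\Big].$$

The theorem follows from $h_R^2\le2\mathcal E(RT)+2\zeta^2\mathcal E(T)$ and $M\mathcal E(T)\le1$. $\square$

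### A.4 Proofs of Corollaries 1 and 2

Suppose $T\ge MdL^6/c_0$. Then $\mathcal E(t)\le d/t$ gives (3), and it also gives

$$\big(1+M^2\mathcal E(T)\big)\mathcal E(RT)\le\frac{1+M}{MR}\le\frac2R.$$

So $\Phi(\bar w_R)\le CL^{14}M/R$. For the stated $K$ and $R$ we have $L=\mathcal O(\log(eMd/(\epsilon\delta)))$, which proves Corollary 1.

For Corollary 2, a sample gradient is unbiased and has norm at most $\|x\|$, so its variance is at most $1$. The exact gradient step is nonexpansive. Each local step therefore increases the expected squared distance between the Local SGD and Local GD iterates by at most $\eta^2$. By Jensen's inequality, averaging does not increase its mean over the clients. Hence $\mathbb E\|\tilde w_R-\bar w_R\|^2\le\eta^2KR$.

Since $\Phi$ is nonnegative and $\frac14$-smooth, $\|\nabla\Phi\|^2\le\Phi/2$. It follows that $\Phi(w+v)\le2\Phi(w)+\|v\|^2/4$, which proves the inequality. For the last claim, keep $T=\tilde\Theta(Md)$ and $R=\tilde\Theta(M/\epsilon)$, and set $K=\lceil T^2R/\epsilon\rceil$ and $\eta=T/K$. $\square$

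## B Proofs for Section 5

### B.1 Proof of Theorem 2

Fix a covariance $\Sigma$ and draw $w_*\sim\mathcal N(0,I)$. Call this the *base instance*. Draw an independent Haar orthogonal matrix $O$, and run the method with teacher $Ow_*$ and covariance $O\Sigma O^\top$ on every client. The teacher $Ow_*$ is standard Gaussian and independent of $O$. It is therefore enough to prove the bound for random $O$ and then fix $O$ by averaging.

Let $u_1,\dots,u_R$ be the queries and $u_{R+1}$ the output, each multiplied by $O^\top$. Let $\gamma_1,\dots,\gamma_R$ be the returned gradients multiplied by $O^\top$. Then $\gamma_t$ is the response of the base instance at $u_t$, and the method's error is the base error of $u_{R+1}$.

**Lemma 6.** *The process can be realized so that*

$$u_{R+1}-w_*\in-p(\Sigma)w_*+\mathcal V$$

*for a random polynomial $p$ with $\deg p\le R$ and $p(0)=1$. Here $\mathcal V$ is a $\Sigma$-invariant subspace, independent of $w_*$, that meets each eigenspace of $\Sigma$ in dimension at most $2R+1$.*

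*Proof.* Sample $O$ only as it is needed. At each stage, let $V$ be the span of the vectors $u_t,\gamma_t$ generated so far. We maintain the following invariant: conditionally on $w_*$ and on everything generated, $O$ is uniform among the orthogonal maps with its known restriction to $V$.

Write a new query as $v'+v''$ with $v'\in OV$ and $v''\perp OV$. The vector $O^\top v'\in V$ is known. The vector $O^\top v''$ is uniform on the sphere of radius $\|v''\|$ in $V^\perp$, so we generate it by projecting a fresh Gaussian vector $z_t$ onto $V^\perp$ and rescaling. We generate $O\gamma_t$ in the same way, from separate fresh randomness. Conditioning a Haar map on the image of one more vector leaves it Haar on the complement, so the invariant persists. Thus

$$u_t\in\operatorname{span}\{z_1,\dots,z_t,\gamma_1,\dots,\gamma_{t-1}\}.$$

By (2), an exact gradient lies in $\operatorname{span}\{\Sigma u_t,\Sigma w_*\}$. A sampled gradient has the form $\Sigma^{1/2}\sum_ic_i\mathbf g_i$ with independent standard Gaussian vectors $\mathbf g_i$. The scalars $c_i$ and the sampled loss depend on the $\mathbf g_i$ only through their projections onto

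$$\mathcal H=\operatorname{span}\{\Sigma^{1/2}u_t,\ \Sigma^{1/2}w_*\}.$$

So the component of $\sum_ic_i\mathbf g_i$ orthogonal to $\mathcal H$ can be generated as $(\sum_ic_i^2)^{1/2}$ times the projection onto $\mathcal H^\perp$ of one fresh Gaussian vector $z'_t$. In both cases,

$$\gamma_t\in\operatorname{span}\{\Sigma u_t,\ \Sigma w_*,\ \Sigma^{1/2}z'_t\}.$$

Let $\mathcal V$ be spanned by the projections of the $2R+1$ vectors $z_t,z'_t$ onto the eigenspaces of $\Sigma$. By induction, $u_t\in\mathcal V+\operatorname{span}\{\Sigma w_*,\dots,\Sigma^{t-1}w_*\}$. $\square$

**The spectrum.** Put $J=3R+1$ and $\lambda=1/(384R^4+d)$. For $j=1,\dots,J$, give $\Sigma$ the eigenvalue $\lambda j^2$ with multiplicity

$$k_j=2R+3+\lceil d/(4j^4)\rceil,$$

and let its other eigenvalues be zero. This is admissible, since $\sum_jk_j\le24R^2+d/2\le d$ and $\operatorname{tr}\Sigma\le\lambda(6RJ^3+d/2)\le1$.

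Let $\chi_j$ be the squared norm of the projection of $w_*$ onto the part of the $j$-th eigenspace that is orthogonal to $\mathcal V$. Given $\mathcal V$, it is chi-squared with at least $2+\lceil d/(4j^4)\rceil$ degrees of freedom, so $\mathbb E[1/\chi_j]\le4j^4/d$. By Lemma 6,

$$\|u_{R+1}-w_*\|_\Sigma^2\ge\sum_{j=1}^J\lambda j^2\chi_j\,p(\lambda j^2)^2. \tag{14}$$

**No polynomial is small on this spectrum.** Let $\mathsf T_l$ be the Chebyshev polynomial of odd degree $l=2R+1$, and let

$$\kappa(x)=\Big(\frac{\mathsf T_l(x/J)}{lx/J}\Big)^2 .$$

This is an even polynomial of degree $4R$ with $\kappa(0)=1$. For $1\le j\le J$ it satisfies $0\le\kappa(j)\le9/(4j^2)$.

The even polynomial $\kappa(x)p(\lambda x^2)$ has degree at most $6R<2J$, so its finite difference of order $2J$ vanishes:

$$\sum_{j=-J}^J(-1)^j\binom{2J}{J+j}\kappa(j)\,p(\lambda j^2)=0 .$$

The central binomial coefficient is the largest, so $1\le5\sum_{j=1}^J|p(\lambda j^2)|/j^2$. By Cauchy–Schwarz and (14),

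$$1\le25\,\|u_{R+1}-w_*\|_\Sigma^2\sum_{j=1}^J\frac1{\lambda j^6\chi_j}.$$

The last sum has mean at most $8/(\lambda d)$. So with probability at least $9/10$,

$$\|u_{R+1}-w_*\|_\Sigma^2\ge\frac{\lambda d}{2000}\ge c\min\{1,d/R^4\}.$$

Also $\|w_*\|_\Sigma\le4$ with probability at least $15/16$. Lemma 8 completes the proof. $\square$

**Remark 1.** Suppose $M$ divides $d$ and $d/M\ge48R^2$. Give each client a copy of this spectrum on its own block of $d/M$ coordinates. The proof of Lemma 6 applies in each block, with one polynomial per block. So for each $m$, we have $\Phi_m\ge c\min\{1,d/(MR^4)\}$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least half of the clients.

### B.2 Proof of Theorem 3

Work in $\mathbb R^{M+1}$ with basis $e_0,\dots,e_M$, since further coordinates play no role. For $s\in(0,1]$, let

$$x_m=\sqrt{1-s^2}\,e_0+s\,e_m,\qquad\Sigma_m=x_mx_m^\top .$$

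Client $m$ moves only along $x_m$, and by (1) each step multiplies $\langle x_m,w-w_*\rangle$ by a factor in $[0,1]$. Hence $w^m_{r,K}=\bar w_r-t_{r,m}x_m$, where $t_{r,m}$ lies between $0$ and $\langle x_m,\bar w_r-w_*\rangle$. It follows that

$$\|w^m_{r,K}-w_*\|^2\le\|\bar w_r-w_*\|^2-t_{r,m}^2 .$$

Averaging and telescoping give $\sum_{r,m}t_{r,m}^2\le M\|w_*\|^2$. For $m\ge1$, the $m$-th coordinate of $\bar w_R$ is $\bar w_R[m]=-\frac sM\sum_rt_{r,m}$. By Cauchy–Schwarz,

$$\sum_{m=1}^M\bar w_R[m]^2\le\frac{s^2R}M\|w_*\|^2. \tag{15}$$

**(a)** Take $s^2=c_1\min\{1,M/R\}$. By (15) and symmetry, $\mathbb E\,\bar w_R[m]^2\le2c_1$. Call a pair of clients $m\ne m'$ *good* if

- $|w_*[0]|,\ |w_*[m]|,\ |w_*[m']|\le2$ and $|w_*[m]-w_*[m']|\ge1$, and
- $|\bar w_R[m]|,\ |\bar w_R[m']|\le1/4$.

The first condition holds with a universal positive probability, and the second fails with probability at most $64c_1$. So for a small universal $c_1$, each pair is good with probability at least some $c_2>0$.

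A good pair has $|\langle x_m-x_{m'},\bar w_R-w_*\rangle|\ge s/2$. Lemma 8 then gives $\Phi_m+\Phi_{m'}\ge cs^2$ at $\bar w_R$. Among $\lfloor M/2\rfloor$ disjoint pairs, the fraction of good ones is at least $c_2/2$ with probability at least $c_2/2$. This proves (a).

**(b)** Take $w_*=B(e_1-e_2)/\sqrt2$ and $s^2=\min\{1/B^2,\,1/(2R)\}$. By (15), $\bar w_R[1]^2+\bar w_R[2]^2\le B^2/4$. Hence

$$|\langle x_1-x_2,\bar w_R-w_*\rangle|\ge sB/\sqrt2 .$$

Since $|\langle x_m,w_*\rangle|\le1$, Lemma 8 gives $\Phi(\bar w_R)\ge cs^2B^2$. $\square$

## C Technical Lemmas

We use three textbook facts.

**Fact 1 (gradient descent).** Let $f$ be convex and $\frac14$-smooth on $\mathbb R^d$, and let $0<\eta\le1$. The map $w\mapsto w-\eta\nabla f(w)$ is nonexpansive. Along its iterates, $\|\nabla f(w_k)\|$ is nonincreasing and

$$f(w_{k+1})\le f(w_k)-\tfrac\eta2\|\nabla f(w_k)\|^2 .$$

For every $u$ and $k\ge1$, we have $f(w_k)\le f(u)+\|u-w_0\|^2/(2\eta k)$. If $f$ has a minimizer, the iterates converge to one.

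**Fact 2 (Gaussian concentration).** Let $\mathbf g$ be a standard Gaussian vector and $J$ a fixed matrix. For $t>0$ and $n\ge1$,

$$\mathbb P\big(\|J\mathbf g\|>\|J\|_F+\sqrt{2t}\,\|J\|\big)\le e^{-t},\qquad\big(\mathbb E\|J\mathbf g\|^n\big)^{1/n}\le\|J\|_F+C\sqrt n\,\|J\| .$$

**Fact 3 (operator order).** For $r\ge0$, the map $X\mapsto X(I+rX)^{-1}$ is monotone and concave on positive semidefinite matrices, in the semidefinite order.

**Lemma 7.** *If $h_r\ge0$ and $(r+1)h_r$ is nondecreasing, then $\sum_{s<r}h_s/(r-s)\le2Lh_r$ for all $r\le R$.*

*Proof.* The sum is at most

$$h_r\sum_{s<r}\frac{r+1}{(s+1)(r-s)}=2h_r\sum_{j=1}^r\frac1j\le2Lh_r .\qquad\square$$

**Lemma 8.** *If $\|w_*^m\|_{\Sigma_m}\le4$, then $\Phi_m(w)\ge c\min\{1,\|w-w_*^m\|^2_{\Sigma_m}\}$ for every $w$.*

*Proof.* Let $\|u\|_{\Sigma_m}\le5$ and $\|v\|_{\Sigma_m}=1$. By Cauchy–Schwarz and Chebyshev's inequality,

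$$\mathbb E\big[\langle v,x\rangle^2\,\mathbf 1\{|\langle u,x\rangle|>20\}\big]\le\sqrt3/4<1/2 .$$

Hence $v^\top\nabla^2F_m(u)v\ge\sigma'(20)/2$. Taylor's theorem at $w_*^m$ proves the claim when $\|w-w_*^m\|_{\Sigma_m}\le1$. By convexity, $\Phi_m$ is nondecreasing along rays from $w_*^m$, which covers all other $w$. $\square$
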